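\documentclass[fleqn]{article}
\usepackage{mathtools, amssymb, amsthm, geometry, enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\KI}{K^{\mathrm I}}\newcommand{\KII}{K^{\mathrm{II}}}

\title{On converses to the minimax theorem for games\\ with no gain from commitment in any subgame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bimatrix game is called neutral if neither player can obtain more than in his best Nash equilibrium by committing to a mixed strategy, even when the follower breaks ties in his favor. By the minimax theorem, a zero-sum game is neutral and stays neutral when strategies are removed. Three converses are proved, with ``zero-sum'' understood up to positive affine transformations of the payoffs. (a) If all subgames (submatrices) of a bimatrix game are non-degenerate and neutral, then the game is zero-sum on the support of any Nash equilibrium that is best for one of the players. In particular, a game with non-degenerate subgames and a completely mixed equilibrium is zero-sum if and only if, in every subgame, both commitment values equal the maximin values. (b) If all restrictions of an arbitrary bimatrix game to two mixed strategies per player are neutral, then either the whole game is zero-sum, or every commitment that attains the highest leader payoff forms a Nash equilibrium with a pure reply. (c) Every finite $N$-player game whose mixed extension is weakly unilaterally competitive reduces, by successively fixing dominant strategies, to independent two-person zero-sum games. These are exactly the games in which maximin values and highest leader payoffs agree in all restrictions to finite sets of mixed strategies.
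\end{abstract}

\noindent\textbf{Keywords:} Bimatrix Game, Commitment Value, Minimax Theorem, Commitment Robust Equilibrium, Almost Strictly Competitive Games, Weakly Unilaterally Competitive Games\\[0.2cm]
\textbf{JEL Classification:} C72, \textbf{AMS Subject Classification:} 91A05, 91A06, 91A10, 91A65.

\section{Introduction}\label{intro}
The argument by which \citet{vNM} justified the value of a zero-sum game compares two auxiliary games, in each of which one player announces his mixed strategy before the other moves. The minimax theorem says that the order of the moves is immaterial. Consequently, a player's maximin value, his equilibrium payoff and his payoff as a leader are the same number.

In general bimatrix games these quantities separate. \Citet{vSZ} showed that the leader's subgame perfect payoffs fill an interval $[\alpha^L,\alpha^H]$, whose upper end is at least his highest Nash payoff. \Citet{LM} called $\alpha^L$ the \emph{commitment value} and asked for which classes of games it equals the maximin value. They proved equality for weakly unilaterally competitive (wuc) games, also with $N$ players, and found that it fails for several other generalizations of zero-sum games. This leaves open how far beyond zero-sum games the argument of von Neumann and Morgenstern can reach.

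A closely related question is when commitment brings no gain over Nash equilibrium. \Citet{Ro} proposed that an equilibrium should survive the opportunity of either player to commit, and \citet{vDH} showed that a mixed equilibrium survives endogenous timing only if nobody has an incentive to move first. For mixed equilibria this is known to be exceptional. In a non-degenerate game, commitment improves upon a completely mixed equilibrium unless the leader's equilibrium strategy is maximin \citep{LM}. For almost all payoffs, a non-pure optimal commitment admits best replies between which the leader is not indifferent \citep{BWN}. These results do not identify the exceptional games. At a completely mixed equilibrium of an $n\times n$ game they impose $2(n-1)$ equations, whereas being zero-sum amounts to $n^2-2$ equations.

Known characterizations of zero-sum games start from other premises. \Citet{ADP} proved that a bimatrix game is zero-sum, up to affine transformations, if the players have opposite preferences over all pairs of mixed strategies. \Citet{Ra} and \citet{KPS} extended this to infinite games. There, the conflict of interest is part of the hypothesis. \Citet{MV} derived the conflict from a strategic property, namely that correlation cannot improve upon completely mixed equilibria. They arrived at the larger class of strategically zero-sum games, in which commitment may well pay.

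In the present paper we derive the zero-sum property from the absence of gains from commitment. A single game does not carry enough information for this (Example \ref{rps}). However, zero-sum and wuc games keep their properties when strategies are removed, and we ask the same of the absence of gains.

Firstly, we consider bimatrix games in which every subgame, obtained by deleting pure strategies, is non-degenerate and gives neither leader more than his best Nash payoff. This condition says nothing about opposed interests. Games of common interest and the prisoner's dilemma have no gains from commitment in any subgame. Our main result, Theorem \ref{main}, is that such a game is nevertheless zero-sum on the support of each player's best equilibrium. So, wherever that equilibrium randomizes, the interests of the players are exactly opposed. Among games with non-degenerate subgames and a completely mixed equilibrium, it follows that no class closed under taking subgames extends the equality of commitment and maximin values, for both players, beyond zero-sum games. For generic payoffs of one player, we deduce a similar result for the almost strictly competitive games of \citet{Au}.

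Secondly, we let the players be restricted to pairs of \emph{mixed} strategies. Under the corresponding hypothesis, non-degeneracy is not needed and the conclusion concerns the whole game. Either it is zero-sum, or every commitment attaining the highest leader payoff is in equilibrium with a pure reply (Theorem \ref{global}).

Finally, we turn to $N$ players. The equality of maximin values and highest leader payoffs in all restrictions to mixed strategies singles out the wuc games of \citet{KT}, with the wuc condition imposed on mixed strategies. \Citet{dW} showed that equilibria of wuc games have the security properties familiar from matrix games, and \citet{Ii} obtained pure equilibria in the narrower class of unilaterally competitive games with at least three players. Theorem \ref{nplayers} describes the payoffs themselves. After dominant strategies have been fixed one by one, a finite game with a wuc mixed extension consists of two-person zero-sum games that do not interact.

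\subsection{Outline}
Section \ref{definitions} contains the definitions and the known facts that we use. Section \ref{subgames} proves the main theorem. Section \ref{classes} applies it to generalizations of matrix games and then treats degenerate games. Section \ref{many} deals with $N$ players.

\section{Definitions}\label{definitions}
Let $\Gamma=(A,B)$ be a bimatrix game. Player I chooses rows and player II chooses columns. Their sets of mixed strategies are $X$ and $Y$, and their payoffs are $\alpha(x,y)=x^TAy$ and $\beta(x,y)=x^TBy$. We write $P(x,y)=(\alpha(x,y),\beta(x,y))$ for the payoff vector. Pure strategies are identified with unit vectors $e_i$. The vector and the matrix with all entries equal to $1$ are denoted by $\one$ and $E$. We call $\Gamma$ \emph{zero-sum} if $B=\mu E-\lambda A$ for some $\lambda>0$ and $\mu\in\mathbb R$, that is, if all payoff vectors lie on a line of negative slope.

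A \emph{subgame} of $\Gamma$ is obtained by keeping a non-empty set $S$ of rows and a non-empty set $T$ of columns, and is denoted by $S\times T$. The game is a subgame of itself. The \emph{support} of a pair $(x,y)$ is the subgame formed by the rows and columns that it uses. More generally, a \emph{restriction} of $\Gamma$ is obtained by giving each player finitely many of his mixed strategies as his new pure strategies.

Let $v_A,v_B$ be the maximin values of the players and $h_A,h_B$ their highest Nash equilibrium payoffs. Let $X(j)$ be the polytope of all $x$ to which column $j$ is a best reply, and define $Y(i)$ similarly. The \emph{highest leader payoffs} are
\[\alpha^H=\max_j\max_{x\in X(j)}\alpha(x,j),\qquad \beta^H=\max_i\max_{y\in Y(i)}\beta(i,y).\]

\begin{definition}
A bimatrix game is neutral if $\alpha^H=h_A$ and $\beta^H=h_B$.
\end{definition}
The two equalities may be realized at different equilibria. A game is \emph{non-degenerate} if every mixed strategy with a support of size $k$ has at most $k$ pure best replies.

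\begin{definition}
A bimatrix game is totally non-degenerate if all its subgames are non-degenerate. Equivalently, no mixed strategy with a support of size $k$ gives the opponent the same payoff at $k+1$ of his pure strategies.
\end{definition}
By compactness of $X$ and $Y$, this is an open condition. It holds whenever all $(k+1)\times k$ submatrices of $A$ and of $B^T$ become non-singular after a column of ones is appended. Hence it holds for almost all pairs $(A,B)$, and also for $(A,-A)$ for almost all $A$.

\subsection{Existing results: leader payoffs and equalizing strategies}\label{exist}
\Citet{vSZ} show that $h_A\le\alpha^H$, and that in non-degenerate games the commitment values $\alpha^L,\beta^L$ are equal to $\alpha^H,\beta^H$. Moreover, every Nash payoff of player I is at least $v_A$. Thus, a non-degenerate game fails to be neutral exactly when some player's commitment value exceeds all his Nash payoffs.

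We use two standard properties of non-degenerate games.
\begin{enumerate}[label=(N\arabic*), noitemsep]
\item At a Nash equilibrium the two supports have the same size, and each is the set of all pure best replies to the other player's strategy.
\item If $(x,y)$ is a completely mixed equilibrium, then $y$ is the only vector with coordinate sum $1$ for which $Ay$ is a multiple of $\one$. The same holds for $x$ and $B^Tx$.
\end{enumerate}
The first is immediate from the definition. For the second, a line of such vectors through $y$ would meet the boundary of $Y$, at a strategy with too many best replies.

The next observation underlies the result of \citet[Section 3.3]{LM} on completely mixed equilibria. If, in any bimatrix game, a Nash equilibrium $(x,y)$ pays $\alpha^H$ to player I, then
\begin{equation}\label{equalize}
\alpha(x,j)=\alpha^H\quad\text{for every column $j$ used by $y$.}
\end{equation}
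Indeed, each such column is a best reply to $x$, so $\alpha(x,j)\le\alpha^H$, and the average of these numbers under $y$ is $\alpha^H$.

\subsection{Motivation: one game and its subgames}
For $2\times2$ games, equation \eqref{equalize} already settles the matter. Note that a $2\times 2$ game has no pure equilibrium if and only if strictly profitable deviations form a cycle through its four cells.

\begin{lemma}\label{two}
A neutral $2\times2$ game without a pure equilibrium is zero-sum.
\end{lemma}
\begin{proof}
The game has a unique equilibrium $(x,y)$, which is completely mixed. Let $(a,b)$ be its payoffs. By the equilibrium conditions and by \eqref{equalize} for both players, the matrices $A-aE$ and $B-bE$ are annihilated by $x^T$ on the left and by $y$ on the right. Hence they are equal to $\sigma W$ and $\tau W$ for some $\sigma,\tau\in\mathbb R$, where $W=(x_2,-x_1)^T(y_2,-y_1)$. If $\sigma\tau\ge0$, some cell maximizes both payoffs and is a pure equilibrium. So $\sigma\tau<0$.
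\end{proof}

Larger games behave differently.
\begin{example}\label{rps}
The game
\[A=\begin{pmatrix*}[r]0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix*}\qquad B=\begin{pmatrix*}[r]1&-4&3\\3&1&-4\\-4&3&1\end{pmatrix*}\]
is totally non-degenerate and is not zero-sum. The uniform strategies form an equilibrium and guarantee $0$ to both players. Moreover,
\begin{align*}
39\,\alpha(x,1)&=2[\beta(x,2)-\beta(x,1)]+5[\beta(x,3)-\beta(x,1)],\\
3\,\beta(1,y)&=2[\alpha(2,y)-\alpha(1,y)]+5[\alpha(3,y)-\alpha(1,y)].
\end{align*}
So a leader gets at most $0$ whenever strategy $1$ is a best reply. By cyclic symmetry, $v_A=\alpha^H=0$ and $v_B=\beta^H=0$. On the other hand, the subgame $\{1,2\}\times\{2,3\}$ has the unique equilibrium $((\frac5{12},\frac7{12}),(\frac23,\frac13))$. It pays $\frac13$ to player I, who obtains $\frac5{12}$ as a leader by inducing column $2$.
\end{example}
We show next that the presence of such a subgame is unavoidable.

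\section{Nash equilibria of games with neutral subgames}\label{subgames}
\begin{theorem}\label{main}
Let $\Gamma$ be a totally non-degenerate bimatrix game, all of whose subgames are neutral. If a Nash equilibrium gives one of the players his highest Nash payoff, then its support is a zero-sum game.
\end{theorem}
The proof is by induction on the size $n$ of the support. We find two subgames of size $n-1$ to which the induction hypothesis applies, one for each choice of the leader, and then show that their zero-sum structures fit together. Until the end of the proof, $\Gamma$ satisfies the hypotheses of the theorem.

\subsection{Supports of commitment optimal equilibria}
We borrow the following name from the theory of basic solutions of matrix games \citep{SS}.
\begin{definition}
A kernel of size $n$ is an $n\times n$ subgame of $\Gamma$ that has exactly one Nash equilibrium, this equilibrium being completely mixed.
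\end{definition}
A kernel is neutral, so its equilibrium $(x,y)$ pays both players their highest leader payoffs $a,b$ in that subgame. By \eqref{equalize}, the payoff matrices of a kernel satisfy
\begin{equation}\label{kernel}
Ay=a\one,\qquad A^Tx=a\one,\qquad By=b\one,\qquad B^Tx=b\one.
\end{equation}

\begin{lemma}\label{support}
If a Nash equilibrium of a subgame $\Gamma'$ pays one of the players his highest leader payoff in $\Gamma'$, then its support is a kernel.
\end{lemma}
\begin{proof}
Let the equilibrium be $(x,y)$, with support $S\times T$, and let it pay player I his highest leader payoff $a$. By (N1), $|S|=|T|$ and $T$ is the set of pure best replies to $x$ in $\Gamma'$. By \eqref{equalize}, $\alpha(x,j)=a$ for all $j\in T$.

Let $x'$ be a strategy on $S$, and let $j\in T$ be a best reply to $x'$ among the columns in $T$. For small $\epsilon>0$, column $j$ is a best reply in $\Gamma'$ to $(1-\epsilon)x+\epsilon x'$. Hence $(1-\epsilon)a+\epsilon\alpha(x',j)\le a$, that is, $\alpha(x',j)\le a$.

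Now let $(x',y')$ be any equilibrium of $S\times T$. By the above it pays player I at most $a$, so $\alpha(i,y')\le a$ for all $i\in S$. Since $\alpha(x,y')=a$ and $x$ uses all of $S$, equality holds for every $i\in S$. By (N2), $y'=y$. Then all columns in $T$ are best replies to $x'$, and (N2) gives $x'=x$.
\end{proof}

\subsection{Removing a strategy of the leader}
The main step is to show that, if the leader loses a suitably chosen strategy, he has an optimal commitment that uses all the remaining ones.

\begin{lemma}\label{descent}
A kernel $K$ of size $n\ge2$ with equilibrium payoffs $(a,b)$ contains kernels $\KI$ and $\KII$ of size $n-1$, whose equilibrium payoffs satisfy
\[a^{\mathrm I}<a,\quad b^{\mathrm I}\ge b\qquad\text{and}\qquad a^{\mathrm{II}}\ge a,\quad b^{\mathrm{II}}<b.\]
In particular, $\KI\ne\KII$.
\end{lemma}
\begin{proof}
By symmetry it suffices to construct $\KI$. All notation refers to $K$, whose equilibrium is $(x,y)$.

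Let $\Phi$ map a point $\xi$ of the affine hull of $X$ to the class of $B^T\xi$ in $\mathbb R^n/\mathbb R\one$. Both spaces have dimension $n-1$ and, by (N2), $x$ is the only zero of $\Phi$. So $\Phi$ is an affine bijection. For each column $k$, the ray $\{\Phi^{-1}(-te_k):t\ge0\}$ starts at $x$ and leaves $X$ at a boundary point $z^k$, with $\Phi(z^k)=-t_ke_k$ and $t_k>0$. The pure best replies to $z^k$ are all columns other than $k$. By non-degeneracy, $z^k$ therefore uses exactly $n-1$ rows. Since $\sum_ke_k=\one$, the points $z^k$ affinely span $X$, and $x$ is their convex combination with positive weights proportional to $1/t_k$.

For $j\ne k$ put $c_{kj}=a-\alpha(z^k,j)$. These numbers are non-negative, because $a$ is the highest leader payoff in $K$. Let $c$ be the least of them. Choose $z^k$ at which $c$ is attained, and delete from $K$ the row $i$ that this strategy does not use. In the resulting subgame the highest leader payoff $a'$ of player I is at least $a-c$. By neutrality, it is paid by an equilibrium $(x',y')$ of that subgame. Let $T'$ be the set of columns used by $y'$. By (N1), $|T'|\le n-1$, and the number $r_k=\max_l\beta(x',l)-\beta(x',k)$ is positive exactly for $k\notin T'$. As $\Phi(x')=-\sum_kr_ke_k$, we have
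\begin{equation}\label{cone}
x'=x+\sum_{k\notin T'}\theta_k(z^k-x),\qquad \theta_k=r_k/t_k>0.
\end{equation}
Let $\theta=\sum_{k\notin T'}\theta_k$. The $i$-th coordinate of \eqref{cone} gives $0\ge(1-\theta)x_i$, so $\theta\ge1$. For $j\in T'$, we have $\alpha(x',j)=a'$ by \eqref{equalize} and $\alpha(x,j)=a$ by \eqref{kernel}. Hence
\begin{equation}\label{squeeze}
c\ \ge\ a-a'=\sum_{k\notin T'}\theta_kc_{kj}\ \ge\ \theta c\ \ge\ c\qquad\text{for all }j\in T'.
\end{equation}

We claim that $c>0$. Otherwise \eqref{squeeze} gives $\alpha(z^k,j)=a$ for all $k\notin T'$ and $j\in T'$. Let $\hat y$ be $y$ conditioned on $T'$. Then $\alpha(z^k,\hat y)=a$ for $k\notin T'$. For $k\in T'$, we have $\alpha(z^k,j)\le a$ for all $j\notin T'$ and $\alpha(z^k,y)=a$, so $\alpha(z^k,\hat y)\ge a$. But $\alpha(x,\hat y)=a$, and $x$ is a convex combination of the $z^k$ with positive weights. Thus $\alpha(z^k,\hat y)=a$ for every $k$, and $\alpha(\cdot,\hat y)$ is constant on $X$. So $\hat y$ has $n$ pure best replies and uses at most $n-1$ columns, which contradicts non-degeneracy.

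Since $c>0$, \eqref{squeeze} forces $a'=a-c<a$ and $\theta=1$. By \eqref{cone}, $x'$ is then a convex combination of points $z^k$, so it uses all $n-1$ remaining rows. By Lemma \ref{support}, the support $\KI$ of $(x',y')$ is a kernel of size $n-1$. Finally, $y$ is still available to player II, so $\beta(x',y')\ge\beta(x',y)=b$.
\end{proof}

\subsection{Kernels are zero-sum}
\begin{proof}[Proof of Theorem \ref{main}]
By neutrality and Lemma \ref{support}, it suffices to show that every kernel is zero-sum. We use induction on its size $n$. The case $n=1$ is trivial, and the case $n=2$ follows from Lemma \ref{two}.

Let $K=(A,B)$ be a kernel of size $n\ge3$, with equilibrium $(x,y)$ and payoffs $(a,b)$, and suppose that $K$ is not zero-sum. The kernels $\KI$ and $\KII$ of Lemma \ref{descent} are zero-sum by induction. Let $\KI$ omit row $i$ and column $j$, and let $\KII$ omit row $i'$ and column $j'$. Let $V$ be the linear span of $A$, $B$ and $E$. By \eqref{kernel}, on each of the three kernels, any matrix in $V$ gives a constant vector when multiplied by either equilibrium strategy of that kernel.

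\emph{Step 1: two matrices of rank one.} Put
\[p=\one-e_i/x_i,\quad q=\one-e_j/y_j,\quad R=pq^T,\]
and define $p',q',R'$ in the same way from $i',j'$. Note that $x^Tp=q^Ty=0$ and that $R=E$ on $\KI$. Choose $\lambda>0$ and $\mu$ such that $D=\lambda A+B-\mu E$ vanishes on $\KI$. By \eqref{kernel}, $Dy=D^Tx=\delta\one$ for some $\delta$. The matrix $D-\delta(E-R)$ vanishes on $\KI$ and is annihilated by $y$ and by $x^T$. Since $y_j>0$, its rows other than $i$ are zero. Since $x_i>0$, so is row $i$. Hence $D=\delta(E-R)$. As $K$ is not zero-sum, $\delta\ne0$, and so $R\in V$. The same argument with $\KII$ gives $R'\in V$.

\emph{Step 2: $i'\ne i$, $j'\ne j$ and $n=3$.} If $i'=i$, then $j'\ne j$, and $\KII$ contains column $j$ and at least one other column. On $\KII$, all rows of $R$ are then equal to the same non-constant vector. So no mixture of these rows is constant, which contradicts $R\in V$. Thus $i'\ne i$, and similarly $j'\ne j$.

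It follows that $R$ is not constant on $\KII$. There $B$ is an affine function of $A$, hence so is $R$, and therefore $A$ is an affine function of $R$. If $n\ge4$, then $\KII$ has two rows other than $i$. They coincide in $R$ and hence in $A$, which contradicts total non-degeneracy. So $n=3$.

\emph{Step 3: the case $n=3$.} Number the strategies so that $i=j=1$ and $i'=j'=2$. On $\KI$ the matrix $R$ is constant and $R'$ is not, and on $\KII$ the reverse holds. So $E,R,R'$ are linearly independent, and both they and $E,A,B$ are bases of $V$. Using $x^TRy=x^TR'y=0$, we may write
\[A=aE+\sigma R+\sigma'R',\qquad B=bE+\tau R+\tau'R',\]
where $w=(\sigma,\tau)$ and $w'=(\sigma',\tau')$ are linearly independent.

On $\KI$ we have $A=(a+\sigma)E+\sigma'R'$ and $B=(b+\tau)E+\tau'R'$. Since $\KI$ is zero-sum and $w'\neq0$, we get $\sigma'\tau'<0$. If $y'$ is player II's equilibrium strategy in $\KI$, then $R'y'=(q'^Ty')p'$ is constant on the rows of $\KI$, while $p'$ is not. Hence $R'y'=0$ and $a^{\mathrm I}=a+\sigma$, so $\sigma<0$ by Lemma \ref{descent}. In the same way, $\KII$ yields $\sigma\tau<0$ and $b^{\mathrm{II}}=b+\tau'<b$. Altogether,
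\[\sigma<0<\tau,\qquad \tau'<0<\sigma'.\]
A direct computation gives, for every column $l$,
\begin{equation}\label{diffs}
\begin{gathered}
P(3,2)-P(3,1)=\frac{w}{y_1}-\frac{w'}{y_2},\\
P(1,l)-P(3,l)=-\frac{q_l}{x_1}\,w,\qquad P(2,l)-P(3,l)=-\frac{q'_l}{x_2}\,w'.
\end{gathered}
\end{equation}
By the first equation, $\beta(3,2)>\beta(3,1)$. Since $\beta(x,1)=\beta(x,2)$, there is $k\in\{1,2\}$ with $\beta(k,1)>\beta(k,2)$. As $q_1<0<q_2$ and $q_2'<0<q_1'$, the other two equations give $\alpha(k,1)<\alpha(3,1)$ and $\alpha(k,2)>\alpha(3,2)$, for either value of $k$. So the subgame $\{k,3\}\times\{1,2\}$ has no pure equilibrium. By Lemma \ref{two}, its payoff vectors are collinear. But by \eqref{diffs}, $P(k,2)-P(3,2)$ is a non-zero multiple of $w$ or of $w'$, whereas $P(3,2)-P(3,1)$ involves both with non-zero coefficients. This contradiction completes the proof.
\end{proof}

Example \ref{rps} shows that the hypothesis on subgames is needed. The next examples account for the other features of the statement.
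\begin{example}\label{limits}
(i) The prisoner's dilemma satisfies the hypotheses and is not zero-sum. So the conclusion does not extend beyond the support.

(ii) The coordination game in which $A=B$ is the $2\times2$ identity matrix satisfies the hypotheses and has a completely mixed equilibrium. So the conclusion does not extend to equilibria that are best for neither player.

(iii) In the totally non-degenerate game
\[A=\begin{pmatrix*}[r]1&-1\\-1&1\end{pmatrix*}\qquad B=\begin{pmatrix*}[r]0&2\\1&-1\end{pmatrix*}\]
the best replies of player II always minimize the payoff of player I, so $v_A=\alpha^H$ in every subgame. The unique equilibrium is completely mixed, and the game is not zero-sum. So both choices of the leader are needed.

(iv) If $A=0$ and $B$ is the matching pennies matrix, then all subgames are neutral, and the uniform strategies form an equilibrium that is best for player I. So non-degeneracy cannot simply be omitted.
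\end{example}

\section{Commitment value and generalizations of matrix games}\label{classes}
\subsection{Classes that are closed under taking subgames}
We return to the equations studied by \citet{LM},
\begin{equation}\label{three}
v_A=\alpha^L=\alpha^H,\qquad v_B=\beta^L=\beta^H.
\end{equation}
They imply that the game is neutral and that every equilibrium is best for both players. They hold in zero-sum games by the minimax theorem. Hence Theorem \ref{main} gives the following.
\begin{corollary}\label{converse}
Let $\Gamma$ be totally non-degenerate. If \eqref{three} holds in every subgame, then the support of every Nash equilibrium of $\Gamma$ is zero-sum. If $\Gamma$ has a completely mixed equilibrium, then \eqref{three} holds in every subgame if and only if $\Gamma$ is zero-sum.
\end{corollary}

The theorem also reaches classes in which commitment may be profitable. A \emph{saddle point} of $(A,B)$ is a Nash equilibrium $(x,y)$ with $\alpha(x,y')\ge\alpha(x,y)$ and $\beta(x',y)\ge\beta(x,y)$ for all $x',y'$. Equivalently, $(x,y)$ is a pair of optimal strategies in both matrix games $A$ and $-B$. Every almost strictly competitive game in the sense of \citet{Au} has a saddle point by definition, but such a game need not be neutral \citep[Section 4]{LM}.

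\begin{proposition}\label{saddle}
Let $(A,-A)$ be totally non-degenerate and let $B$ be arbitrary. If every subgame of $(A,B)$ has a saddle point, then on the support of the saddle point of $(A,B)$ we have $B=\mu E-\lambda A$ for some $\lambda\ge0$ and $\mu\in\mathbb R$.
\end{proposition}
\begin{proof}
Let $B_\epsilon=-A+\epsilon B$, with payoff function $\beta_\epsilon$. For small $\epsilon>0$, the game $(A,B_\epsilon)$ is totally non-degenerate. We show that all its subgames are neutral. As there are finitely many, we may fix one. Let $(x,y)$ be its saddle point under $(A,B)$, with support $S\times T$, and let $v=\alpha(x,y)$. Then $(x,y)$ is also a saddle point under $(A,B_\epsilon)$. Recall that optimal strategies in a non-degenerate matrix game are unique, since the equilibria form a finite convex set.

In particular, $x$ is the only optimal strategy in $A$ when player II is confined to $T$. A concave piecewise linear function on a polytope decreases at a linear rate away from a unique maximizer. So there is $\kappa>0$ such that for every $x'$ some $l\in T$ satisfies $\alpha(x',l)\le v-\kappa\|x'-x\|$. Let $j$ be a best reply to $x'$ under $B_\epsilon$. Since $\beta(x,j)\le\beta(x,l)$,
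\[\alpha(x',j)\le\alpha(x',l)+\epsilon[\beta(x',j)-\beta(x',l)]\le v-(\kappa-\epsilon C)\|x'-x\|,\]
where $C$ depends only on $B$. For small $\epsilon$, the highest leader payoff of player I is thus $v$.

The polytopes $Y(i)$ do not depend on $\epsilon$. At a vertex $y'\ne y$ of $Y(i)$ we have $\alpha(i,y')>v$, because $y$ is the only optimal strategy of player II. Hence $\beta_\epsilon(i,y')<\beta_\epsilon(x,y)$ for small $\epsilon$. If $y\in Y(i)$, then $i\in S$ by (N1), and $\beta_\epsilon(i,y)=\beta_\epsilon(x,y)$ by the saddle point property. So $(x,y)$ also pays player II his highest leader payoff.

By Theorem \ref{main}, $B_\epsilon$ is an affine function of $A$ on the support of the saddle point of the whole game. So $B=\mu E-\lambda A$ there, for some real $\lambda,\mu$. If the support is one cell, take $\lambda=0$. Otherwise consider two of its cells in the same column. Their entries in $A$ differ, and the saddle point of this subgame maximizes $A$ and minimizes $B$. Hence $\lambda\ge0$.
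\end{proof}
This may also be read as an identification result for matrix games. For almost every $A$, any matrix that shares the optimal strategies of $A$ in all submatrices is a non-decreasing affine function of $A$ on the support of its solution.

\subsection{Degenerate games and restrictions to mixed strategies}
We do not know whether Corollary \ref{converse} remains true for degenerate games. However, if neutrality is required of restrictions to mixed strategies, then degeneracy does no harm. Moreover, as in the theorem of \citet{Sh} on pure saddle points, it is enough to look at $2\times2$ games.

\begin{theorem}\label{global}
Let $\Gamma$ be any bimatrix game, all of whose $2\times2$ restrictions are neutral. Then at least one of the following holds.
\begin{enumerate}[label=(\alph*), noitemsep]
\item $\Gamma$ is zero-sum.
\item For every $x$ at which $\alpha^H$ is attained, there is a column $j$ such that $(x,j)$ is a Nash equilibrium paying $\alpha^H$. The corresponding statement holds for player $\mathrm{II}$.
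\end{enumerate}
In particular, $\Gamma$ is neutral.
\end{theorem}
\begin{proof}
Suppose first that some restriction $\{x^1,x^2\}\times\{y^1,y^2\}$ has no pure equilibrium. This property persists under small changes of the four strategies, so Lemma \ref{two} applies to all nearby restrictions. We match their lines through pairs of common points, as in \citet[Section 3.3]{KPS}. Let $\ell$ be the line of negative slope through the four payoff vectors, and let $(x,y)$ be close to $(x^1,y^1)$. The restriction $\{x,x^2\}\times\{y^1,y^2\}$ has the distinct payoff vectors $P(x^2,y^1),P(x^2,y^2)\in\ell$, so $P(x,y^2)\in\ell$. Then $\{x,x^2\}\times\{y,y^2\}$ has the distinct payoff vectors $P(x,y^2),P(x^2,y^2)\in\ell$, so $P(x,y)\in\ell$. Since $P$ is a polynomial map, it sends all of $X\times Y$ into $\ell$, which is (a).

It remains to find such a restriction when (b) fails, say for player I at $x$. Let $a=\alpha^H$, and let $M$ be the non-empty set of pure best replies $m$ to $x$ with $\alpha(x,m)=a$. Then $x$ is not a best reply to any column in $M$, so these columns of $A$ are not constant. Choose $j\in M$ with the largest column sum in $B$. The set of all $x'$ with $\alpha(x',j)>a$ is non-empty and open in $X$. Choose $x'$ in it with $\alpha(x',m)\ne a$ for all $m\in M$.

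Among the pure best replies to $x$, let $m$ maximize $\beta(x',m)$. For small $\epsilon>0$, column $m$ is a best reply to $x_\epsilon=(1-\epsilon)x+\epsilon x'$, so $\alpha(x_\epsilon,m)\le a$. Column $j$ is not a best reply to $x_\epsilon$, since $\alpha(x_\epsilon,j)>a$. Hence $\beta(x',m)>\beta(x',j)$.

Suppose that $m\notin M$. Then $\alpha(x,m)<a$, and $\alpha(x_\epsilon,m)<a$ for small $\epsilon$. In the restriction $\{x,x_\epsilon\}\times\{j,m\}$, the highest leader payoff of player I is at least $a$. Consider an equilibrium of this restriction. If it uses $x_\epsilon$, then player II plays $m$. If player I plays only $x$, then player II must use $m$, or else player I would deviate. In both cases player I gets less than $a$, which contradicts neutrality. So $m\in M$, and therefore $\alpha(x',m)<a$.

By the choice of $j$, and since $\beta(x',m)>\beta(x',j)$, some row gives player II strictly more at $j$ than at $m$. Let $x''$ be a mixture of $x$ and this row, with a small positive weight on the row. Then $\beta(x'',j)>\beta(x'',m)$. Also $\alpha(x'',j)$ and $\alpha(x'',m)$ are close to $a$, so $\alpha(x'',j)<\alpha(x',j)$ and $\alpha(x'',m)>\alpha(x',m)$. Thus $\{x',x''\}\times\{j,m\}$ has no pure equilibrium.
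\end{proof}

\section{$N$-player weakly unilaterally competitive games}\label{many}
Consider a finite game with players $1,\dots,N$, mixed strategy sets $X_i$ and multilinear payoffs $u_i$. Players with only one pure strategy are allowed, and the others are called \emph{active}. Subgames, supports and restrictions are defined as before. Let $v_i=\max_{x_i}\min_{x_{-i}}u_i(x)$. Let $\alpha_i^H$ be the maximum of $u_i$ over all profiles at which every player other than $i$ plays a best reply. As in \citet{LM}, we impose the condition of \citet{KT} on mixed strategies. Thus the game is \emph{wuc} if
\begin{equation}\label{wuc}
u_i(x_i,x_{-i})\ge u_i(x_i',x_{-i})\implies u_k(x_i,x_{-i})\le u_k(x_i',x_{-i})
\end{equation}
for all players $i\ne k$ and all mixed $x_i,x_i',x_{-i}$. In particular, a deviation that leaves the deviator indifferent leaves everybody indifferent. Games that satisfy \eqref{wuc} only for pure strategies form a larger class, which we do not treat.

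\begin{lemma}
A finite game is wuc if and only if $v_i=\alpha_i^H$ for every player $i$ in every restriction.
\end{lemma}
\begin{proof}
Restrictions of wuc games are wuc, and the equality $v_i=\alpha_i^H$ for wuc games is derived by \citet[Section 4.2]{LM} from \citet{dW}. Conversely, suppose that the left side of \eqref{wuc} holds. Restrict player $i$ to $\{x_i,x_i'\}$ and the others to $x_{-i}$. In this restriction, $u_k(x_i,x_{-i})\le\alpha_k^H=v_k\le u_k(x_i',x_{-i})$.
\end{proof}

A pure strategy is \emph{dominant} if it is a best reply to every profile of the other players. We say that a game \emph{splits into zero-sum pairs} if there are disjoint pairs of players (possibly none) with two properties. The payoffs of each pair depend only on the strategies of that pair and form a zero-sum game. Every unpaired player has a constant payoff. Such games are clearly wuc.

\begin{theorem}\label{nplayers}
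Let $\Gamma$ be a finite $N$-player game whose mixed extension is wuc.
\begin{enumerate}[label=(\alph*), noitemsep]
\item Either some active player has a dominant strategy, or $\Gamma$ splits into zero-sum pairs. Hence, by successively fixing dominant strategies, $\Gamma$ reduces to a game that splits into zero-sum pairs.
\item The support of every Nash equilibrium of $\Gamma$ splits into zero-sum pairs.
\end{enumerate}
\end{theorem}

\subsection{Reversals of preference}
A \emph{direction} of player $i$ is a vector $d$, indexed by his pure strategies, with coordinate sum $0$. The derivative $\partial_du_k$ of $u_k$ in this direction is a multi-affine function of $x_{-i}$. Condition \eqref{wuc} says that, at every $x_{-i}$ and for every $k\ne i$,
\begin{equation}\label{signs}
\partial_du_i\ge0\implies\partial_du_k\le0,\qquad\text{and hence}\qquad\partial_du_i=0\implies\partial_du_k=0.
\end{equation}
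Player $i$ is \emph{ordered} if there is no direction $d$ for which $\partial_du_i$ takes both positive and negative values. His strategies are then totally preordered by dominance, so one of them is dominant. Ordered players have an exceptional role here, much like the trivial games of \citet{MV}.

For $j\ne i$, write $i\to j$ if player $j$ alone can reverse a preference of player $i$. This means that, for some direction $d$ of $i$ and some profile $z$ of the remaining players, $\partial_du_i(\cdot,z)$ takes both signs on $X_j$. The set of such \emph{witnesses} $(d,z)$ is open.

If $i$ is not ordered, then $i\to j$ for some active $j$. To see this, take profiles at which $\partial_du_i$ is positive and negative. Perturb them so that $\partial_du_i$ is non-zero at every profile formed from their components. Then pass from one to the other, changing one player at a time.

Interiors and open sets are taken relative to the affine hulls of the simplices. We use that a polynomial identity on a non-empty open set holds everywhere, and also two facts about affine functions $f,g$ on a simplex.
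\begin{enumerate}[label=(F\arabic*), noitemsep]
\item If $g$ vanishes at an interior point and does not take both signs, then $g\equiv0$.
\item If $g$ takes both signs and $f$ vanishes at all interior zeros of $g$, then $f$ is a multiple of $g$.
\end{enumerate}

\begin{lemma}\label{transitive}
Let $i,j,k$ be distinct players of a wuc game. If $i\to j$ and $j\to k$, then $j\to i$ or $i\to k$.
\end{lemma}
\begin{proof}
Suppose that neither conclusion holds. Let $z$ denote a profile of the players other than $i,j,k$. Let $d$ be the direction in a witness for $i\to j$, and put $f(x_j,x_k,z)=\partial_du_i$.

For $(x_k^0,z)$ in a non-empty open set of interior profiles, $f(\cdot,x_k^0,z)$ takes both signs. Let $x_j$ be an interior zero of this function. Since $i\not\to k$, (F1) gives $f(x_j,\cdot,z)\equiv0$. By (F2), every $f(\cdot,x_k,z)$ is therefore a multiple of $f(\cdot,x_k^0,z)$. So the matrix $F(z)$ of the values of $f(\cdot,\cdot,z)$ at pure strategies, with rows indexed by player $j$, has rank at most one. Its $2\times2$ minors are polynomials in $z$, so this is true for every $z$.

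Next choose a direction $d'$ of player $j$ and interior $x_i^0,z$ with two properties. The function $g=\partial_{d'}u_j(x_i^0,\cdot,z)$ takes both signs on $X_k$, and the function $\phi=\partial_{d'}f(\cdot,z)$ on $X_k$ is not identically zero. This is possible, since the first condition defines a non-empty open set, and the second fails only within the zero set of a non-zero polynomial in $(d',z)$.

Let $x_k$ be an interior zero of $g$. Since $j\not\to i$, (F1) gives $\partial_{d'}u_j(\cdot,x_k,z)\equiv0$ on $X_i$. By \eqref{signs}, $\partial_{d'}u_i(\cdot,x_k,z)\equiv0$ on $X_i$ as well. Differentiating in direction $d$ gives $\phi(x_k)=0$. By (F2), $\phi$ is a non-zero multiple of $g$, so it takes both signs. But $\phi$ is a linear combination of the rows of $F(z)$, which has rank at most one. So some row of $F(z)$ is a non-zero multiple of $\phi$ and takes both signs. This means that $i\to k$, a contradiction.
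\end{proof}

\begin{lemma}\label{pair}
In a wuc game, let $i\to j$ and $j\to i$. Then no other player's payoff depends on $x_i$ or $x_j$. If, in addition, $u_i$ and $u_j$ depend only on $(x_i,x_j)$, then they form a zero-sum game.
\end{lemma}
\begin{proof}
Let $k\ne i$. By \eqref{signs}, at each $x_{-i}$ the linear form $d\mapsto\partial_du_k$ is a non-positive multiple of $d\mapsto\partial_du_i$. The latter form is non-zero on a dense open set of profiles. So there is a rational function $\lambda_{ik}$ of $x_{-i}$, non-negative on a dense open set of profiles, with
\[\partial_du_k=-\lambda_{ik}\,\partial_du_i\qquad\text{for all directions $d$ of player $i$.}\]
If $(d,z)$ is a witness for $i\to j$, then by \eqref{signs} and (F2), $\partial_du_k(\cdot,z)$ is a constant multiple of $\partial_du_i(\cdot,z)$ on $X_j$. This holds for an open set of $z$, so $\lambda_{ik}$ does not depend on $x_j$. In the same way we obtain functions $\lambda_{jk}$, for $k\ne j$, which do not depend on $x_i$.

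Since $i\to j$, there are directions $d$ of $i$ and $d'$ of $j$ with $\partial_d\partial_{d'}u_i\not\equiv0$. Put $H_k=\partial_d\partial_{d'}u_k$ for every player $k$. Differentiating the identities above gives
\[H_k=-\lambda_{ik}H_i\quad(k\ne i),\qquad H_k=-\lambda_{jk}H_j\quad(k\ne j).\]
Taking $k=j$ in the first and $k=i$ in the second yields $\lambda_{ij}\lambda_{ji}=1$. For a third player $k$ we get $\lambda_{ik}+\lambda_{jk}\lambda_{ij}=0$. On a dense open set these functions are non-negative and $\lambda_{ij}$ is positive. So $\lambda_{ik}\equiv\lambda_{jk}\equiv0$, which is the first assertion.

Under the additional assumption, $\lambda_{ij}$ is a positive constant $\lambda$ and $\lambda_{ji}=1/\lambda$. Then all derivatives of $u_j+\lambda u_i$ vanish, so this function is constant.
\end{proof}

\subsection{Splitting into zero-sum pairs}
\begin{proof}[Proof of Theorem \ref{nplayers}]
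We first show that a wuc game in which no active player is ordered splits into zero-sum pairs. Call $\{i,j\}$ a pair if $i\to j$ and $j\to i$. By Lemma \ref{pair}, no arrow enters a pair from outside. In particular, distinct pairs are disjoint.

Let $U$ be the set of active players who belong to no pair. Every player in $U$ has an arrow to an active player, who must again be in $U$. If $U\ne\emptyset$, it therefore contains a directed cycle. A shortest such cycle has length at least three. Let $i\to j\to k$ be consecutive on it. As $j\not\to i$, Lemma \ref{transitive} gives $i\to k$, which yields a shorter cycle in $U$. Hence $U=\emptyset$.

So every active player belongs to a pair and, by Lemma \ref{pair}, affects nobody outside it. Thus the payoffs of a pair depend only on its own strategies, and they form a zero-sum game by the same lemma. The remaining players have constant payoffs.

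Part (a) follows, since an ordered player has a dominant strategy, and fixing it leaves a wuc game with fewer active players.

For (b), the support is a wuc game with a completely mixed equilibrium $x$. Let $i$ be an ordered player of this game. For every direction $d$, the function $\partial_du_i$ does not take both signs and vanishes at the completely mixed profile $x_{-i}$. So it vanishes at all pure profiles, and hence identically. By \eqref{signs}, no payoff depends on the strategy of $i$. We may therefore fix all ordered players without changing any payoff function, and apply the first part of the proof.
\end{proof}

The dominant strategies fixed in part (a), together with optimal strategies in the resulting pairs, form a Nash equilibrium of $\Gamma$. Indeed, each fixed strategy is a best reply to every profile that agrees with the strategies fixed before it. Dominant strategies are found by inspecting the payoff table, and each pair is solved by linear programming. This gives the following.
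\begin{corollary}
A finite $N$-player game with rational payoffs and a wuc mixed extension has a Nash equilibrium with rational probabilities, which can be computed in time polynomial in the size of the payoff table.
\end{corollary}

For two players, the absence of gains over Nash equilibrium was enough to produce a zero-sum structure. The three-person matching pennies game of \citet{Jo} shows that Theorem \ref{nplayers} does need the comparison with maximin values.
\begin{example}
Each of three players chooses $+1$ or $-1$. Let $t_i$ be the expected choice of player $i$, and let $u_i=-t_it_{i+1}$, with indices modulo $3$. In a restriction, each $t_i$ ranges over an interval. The best replies of the followers depend on the leader's $t_i$ only through its sign. So if $\alpha_i^H$ is attained with $t_i\ne0$, then $t_i$ is locally, and hence globally, a best reply, and the profile is a Nash equilibrium. If it is attained with $t_i=0$, then $\alpha_i^H=0$, and every Nash equilibrium pays player $i$ at least $0$. Thus, in every restriction, each player's highest leader payoff equals his highest Nash payoff. Yet no player has a dominant strategy, and the game does not split into zero-sum pairs.
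\end{example}

\begin{thebibliography}{99}
\bibitem[Adler et al.(2009)]{ADP} I. Adler, C. Daskalakis and C. H. Papadimitriou. A note on strictly competitive games. In \emph{Internet and Network Economics (WINE 2009)}, pages 471--474. Springer, 2009.
\bibitem[Aumann(1961)]{Au} R. J. Aumann. Almost strictly competitive games. \emph{Journal of the Society for Industrial and Applied Mathematics}, 9:544--550, 1961.
\bibitem[Bulinski et al.(2026)]{BWN} K. Bulinski, L. White and H. Nguyen. Pure or unstable: A generic dichotomy for strong Stackelberg commitments. arXiv:2606.17415, 2026.
\bibitem[De Wolf(1999)]{dW} O. De Wolf. Optimal strategies in $n$-person unilaterally competitive games. CORE Discussion Paper, Universit\'e catholique de Louvain, 1999.
\bibitem[Iimura(2020)]{Ii} T. Iimura. Unilaterally competitive games with more than two players. \emph{International Journal of Game Theory}, 49, 2020.
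\bibitem[Jordan(1993)]{Jo} J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games and Economic Behavior}, 5:368--386, 1993.
\bibitem[Kats and Thisse(1992)]{KT} A. Kats and J.-F. Thisse. Unilaterally competitive games. \emph{International Journal of Game Theory}, 21:291--299, 1992.
\bibitem[Khan et al.(2024)]{KPS} M. A. Khan, A. P. Pedersen and D. Schrittesser. Two-person adversarial games are zero-sum: An elaboration of a folk theorem. arXiv:2403.04029, 2024.
\bibitem[Leonardos and Melolidakis(2016)]{LM} S. Leonardos and C. Melolidakis. On the commitment value and commitment optimal strategies in bimatrix games. arXiv:1612.08888, 2016.
\bibitem[Moulin and Vial(1978)]{MV} H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory}, 7:201--221, 1978.
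\bibitem[Raimondo(2023)]{Ra} R. Raimondo. Strictly competitive games with infinitely many strategies. \emph{Economics Letters}, 233, 2023.
\bibitem[Rosenthal(1991)]{Ro} R. W. Rosenthal. A note on robustness of equilibria with respect to commitment opportunities. \emph{Games and Economic Behavior}, 3:237--243, 1991.
\bibitem[Shapley(1964)]{Sh} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, pages 1--28. Princeton University Press, 1964.
\bibitem[Shapley and Snow(1950)]{SS} L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In \emph{Contributions to the Theory of Games I}, pages 27--35. Princeton University Press, 1950.
\bibitem[van Damme and Hurkens(1996)]{vDH} E. van Damme and S. Hurkens. Commitment robust equilibria and endogenous timing. \emph{Games and Economic Behavior}, 15:290--311, 1996.
\bibitem[von Neumann and Morgenstern(1953)]{vNM} J. von Neumann and O. Morgenstern. \emph{Theory of Games and Economic Behavior}. Princeton University Press, third edition, 1953.
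\bibitem[von Stengel and Zamir(2010)]{vSZ} B. von Stengel and S. Zamir. Leadership games with convex strategy sets. \emph{Games and Economic Behavior}, 69:446--457, 2010.
\end{thebibliography}
\end{document}
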